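\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathcal G}
\newcommand{\ii}{\mathrm i}
\newcommand{\nb}{\mathfrak n}
\newcommand{\Mem}{\operatorname{Mem}}
\newcommand{\ad}{\operatorname{ad}}

\title{\bf The Memory Needed in a Partially Observed Scalar Linear Stackelberg Game with Hidden Poisson Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We consider a scalar linear Stackelberg game with constant coefficients and mean-variance criteria. The players share one observation of the state in white noise, and the state is hit by unobserved Poisson jumps. We determine how many bits a recursive device must store to play an open-loop $\varepsilon$-equilibrium, or to compute the optimal filter with mean square error $\varepsilon$. Assume that the jump sizes are bounded away from zero and infinity, that the state has a non-zero linear drift or Brownian part, and that the follower's control enters the state. If $\varphi$ is the characteristic function of a jump, the answer is
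\[
L^2\int_0^{\sqrt L}\frac{d\omega}{\log L-\log|\varphi(\omega)|},\qquad L=\log(1/\varepsilon),
\]
up to constant factors in front of the expression and in front of $L$. The order is $L^{5/2}/\log L$ when the jump law has an atom, and smooth jump laws produce every power of $L$ strictly between $2$ and $5/2$. Without jumps the order is $L$. The lower bound holds for arbitrary measurable update rules.

\section{Introduction}

In a Stackelberg game the leader fixes her control first, and the follower answers optimally. For linear stochastic systems with quadratic costs, Yong \cite{Yong} used Riccati equations to turn the open-loop equilibrium into a state feedback. When the state is seen through noise, the feedback acts on its conditional mean; see \cite{GL,SX} for one controller and \cite{LHSZ} for games. With Gaussian noise such a feedback is easy to run, since the Kalman--Bucy filter updates the conditional mean from a fixed number of stored variables.

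Lin and Shi \cite{LS} brought Poisson jumps and mean-variance criteria into this setting. Their feedback also acts on conditional means. However, they note that jumps make the gain of the filter random, and their equation for the conditional variance involves conditional third moments. Their system is therefore not closed. This leaves a basic question: how much does a player have to remember in order to play the equilibrium?

Filtering of linear systems driven by Poisson noise goes back at least to Kwakernaak \cite{Kw}; the best linear filter is treated in \cite{AB}. Exact finite-dimensional filters have been studied through the estimation Lie algebra \cite{Br,Oc}. Non-existence theorems for diffusion models appear in \cite{HMS,CM,OP}, and Emerson \cite{Em} recently studied exact and approximate realizations of quantum filters. Another line of work relates memory to accuracy. It includes information-constrained Gaussian control \cite{FT}, prediction of hidden Markov chains \cite{MC,FM}, and finite-memory control of partially observed Markov decision processes \cite{KES}. We know of no earlier result on the order of the memory for a linear system with hidden jumps.

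We find this order for scalar systems with a common observation, under Assumption \ref{as} below. The contributions are as follows.

(1) We give matching upper and lower bounds for the number of bits, both for the filter and for the game (Theorem \ref{main}). They are expressed by one integral of the characteristic function of the jump size.

(2) The memory always exceeds $\log^2(1/\varepsilon)$ in order. So no fixed list of conditional moments or other statistics, each kept to $O(\log(1/\varepsilon))$ digits, is enough. On the other hand, $O(\log^{5/2}(1/\varepsilon))$ bits always suffice. Between these limits the exponent depends on the smoothness of the jump law (Corollary \ref{cor}).

(3) The upper bound comes from a localization principle. We cut the frequency axis into bands adapted to $\varphi$. In each band, paths with many recent jumps contribute almost nothing to the conditional characteristic function, and the other paths end near a known point. Hence $O(\log(1/\varepsilon))$ numbers describe a band.

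(4) The lower bound shows that a fixed fraction of these numbers is needed. It combines the estimation algebra, the value distribution of entire functions, and estimates for Gaussian polynomials.

Several ideas are borrowed. The use of Lie brackets and Malliavin calculus to exclude finite-dimensional filters is due to Ocone and Pardoux \cite{OP}; we need a quantitative form of it. The double bracket in Lemma \ref{algebra} is a Fourier version of a device in \cite{Oc}. Compression by storing moments is familiar for Gaussian mixtures \cite{GV}, and compression of the conditional law of the future is the viewpoint of \cite{MC}.

Section \ref{form} states the problem and the main theorem. Section \ref{game} computes the equilibrium. Sections \ref{upper} and \ref{lower} prove the two bounds, and Section \ref{concl} discusses their scope. Four general lemmas are collected in the Appendix.

\section{Problem formulation}\label{form}

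The letters $c,C$ denote positive constants that depend only on the data and may change from line to line. We write $\asymp$ for equality up to such constants, and $\|\cdot\|$ for the norm of $L^2([0,T]\times\Omega)$.

Let $W_1,W_2$ be Brownian motions and $N$ a Poisson random measure with intensity $\nu(dz)dt$, all independent. Let $\tilde N$ be the compensated measure. The state and the common observation are real valued and satisfy
\begin{equation}\label{model}
\left\{\begin{aligned}
dX&=[AX+B_1u_1+B_2u_2]\,dt+\sigma\,dW_2+\int_\R z\,\tilde N(dz,dt),& X(0)&=x_0,\\
dY&=X\,dt+dW_1,& Y(0)&=0.
\end{aligned}\right.
\end{equation}
The follower chooses $u_1$ and the leader chooses $u_2$. As in \cite{LS}, their costs are
\[
J_i(u_1,u_2)=\frac{R_i}2\|u_i\|^2+\E[X(T)]+\frac{\theta_i}2\operatorname{Var}[X(T)],\qquad i=1,2 .
\]
Compared with \cite{LS}, we keep only the jumps that are hidden from the observer, and the state and observation noises are independent.

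\begin{assumption}\label{as}
All coefficients are real constants, and:
\begin{enumerate}
\item[\bf(1)] $\nu$ is finite, non-zero, and carried by $\{\underline z\le|z|\le\overline z\}$, where $0<\underline z\le\overline z<\infty$;
\item[\bf(2)] $A^2+\sigma^2>0$;
\item[\bf(3)] $B_1\ne0$, and $R_i,\theta_i>0$ for $i=1,2$.
\end{enumerate}
\end{assumption}

We use the standard splitting \cite{Be}:
\[
X^u(t)=e^{At}x_0+\int_0^te^{A(t-s)}(B_1u_1+B_2u_2)\,ds,\qquad X^0=X-X^u,\qquad Y^0=Y-\int_0^\cdot X^u\,ds .
\]
The pair $(X^0,Y^0)$ does not depend on the controls. Let $(\Y_t)$ be the augmented filtration of $Y^0$, and put $\hat X(t)=\E[X^0(t)\mid\Y_t]$. Admissible controls are $(\Y_t)$-progressive and have finite norm.

Let $\mathcal Ru_2$ be the follower's best response to the process $u_2$. A pair $(u_1,u_2)$ is an open-loop \emph{$\varepsilon$-equilibrium} if
\[
J_1(u_1,u_2)\le J_1(\mathcal Ru_2,u_2)+\varepsilon,\qquad J_2(\mathcal Ru_2,u_2)\le\inf_vJ_2(\mathcal Rv,v)+\varepsilon .
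\]

A \emph{machine with $b$ bits} has a uniform grid $t_k=kh$ on $[0,T]$, a set of at most $2^b$ states, and a fixed initial state $M_0$. It runs by
\begin{equation}\label{machine}
M_k=\Phi_k\big(M_{k-1},\,Y(t_k)-Y(t_{k-1})\big),\qquad u(t)=\Psi(t,M_k)\quad(t_k\le t<t_{k+1}).
\end{equation}
The step $h$ and the Borel maps $\Phi_k$ are arbitrary, and each $\Psi(\cdot,m)$ is square integrable. By induction $M_k$ is $\Y_{t_k}$-measurable, so the output $u=(u_1,u_2)$ is admissible. Let $\Mem(\varepsilon)$ be the least $b$ for which some machine plays an $\varepsilon$-equilibrium.

A \emph{filter with $b$ bits} is defined in the same way, except that it reads $Y^0$ and has a real output $\tilde X$. Its error is $\|\tilde X-\hat X\|^2$. Let $\Mem_0(\varepsilon)$ be the least $b$ that allows an error of at most $\varepsilon$.

Define
\[
\varphi(\omega)=\frac1{\nu(\R)}\int e^{\ii\omega z}\nu(dz),\qquad
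\mathcal N(L)=\int_0^{\sqrt L}\frac{d\omega}{\log L-\log|\varphi(\omega)|},\qquad \mathcal B(L)=L^2\mathcal N(L).
\]
The function $\mathcal B$ is increasing for $L\ge2$.

\begin{theorem}\label{main}
Let Assumption \ref{as} hold. There are $c,C>0$ such that, for all small $\varepsilon$,
\[
c\,\mathcal B\big(c\log(1/\varepsilon)\big)\le\Mem(\varepsilon)\le C\,\mathcal B\big(C\log(1/\varepsilon)\big).
\]
The same bounds hold for $\Mem_0(\varepsilon)$.
\end{theorem}

\begin{corollary}\label{cor}
Let Assumption \ref{as} hold and put $L=\log(1/\varepsilon)$. The following hold as $\varepsilon\to0$, also with $\Mem_0$ in place of $\Mem$.
\begin{enumerate}
\item[(i)] Always $cL^2\log^2L\le\Mem(\varepsilon)\le CL^{5/2}/\log L$.
\item[(ii)] If $\nu$ has an atom, or is uniform on an interval, then $\Mem(\varepsilon)\asymp L^{5/2}/\log L$.
\item[(iii)] For each $\beta\in(0,1)$ there is a $\nu$ with a $C^\infty$ density for which $\Mem(\varepsilon)\asymp L^{(5-\beta)/2}$.
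\end{enumerate}
\end{corollary}

\begin{proof}
Clearly $\mathcal N(L)\le\sqrt L/\log L$, and $\mathcal N(L)\ge c\log^2L$ by Lemma \ref{bands}. This gives (i). In case (ii), $|\varphi|\ge1/L$ on a fixed fraction of $[0,\sqrt L]$. For an atom this follows from Wiener's theorem on the mean of $|\varphi|^2$, and for the uniform law from the formula for $\varphi$.

For (iii), take the jump size $z_0+\sum_{l\ge1}l^{-1/\beta}\upsilon_l$, where the $\upsilon_l$ are independent and uniform on $[-1,1]$ and $z_0$ is large. Then $|\varphi(\omega)|=\prod_l|\operatorname{sinc}(\omega l^{-1/\beta})|$. At least $\lfloor(\omega/2)^\beta\rfloor$ factors are at most $1/2$, so $\mathcal N(L)\le CL^{(1-\beta)/2}$. The mean of $-\log|\varphi|$ on $[0,\sqrt L]$ is at most $C\sum_l\log(1+Ll^{-2/\beta})\le CL^{\beta/2}$. Jensen's inequality gives the reverse bound.
\end{proof}

\begin{remark}
If $\nu=0$ and $\sigma\neq0$, both memories have order $\log(1/\varepsilon)$. A rounded Euler scheme for the Kalman--Bucy filter gives the upper bound. The lower bound holds because $2^b$ values approximate a non-degenerate Gaussian variable with mean square error at least $c4^{-b}$.
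\end{remark}

Assumption \ref{as} is in force from now on. We record some standard facts. The variable $\sup_{t\le T}|X^0(t)|$ has all exponential moments. Also $\log\E e^{sX^0(t)}\le Ce^{C|s|}$, so Chernoff's bound with $|s|=c\log L$ gives
\begin{equation}\label{tail}
\PP\big(|X^0(t)|>CL/\log L\big)\le e^{-L}\qquad\text{for large }L .
\end{equation}
With $\Sigma(t)=\operatorname{Var}[X^0(t)\mid\Y_t]$ and the innovation Brownian motion $V=Y^0-\int_0^\cdot\hat X\,dt$, the filtering equation \cite{BC} reads
\begin{equation}\label{fkk}
d\hat X=A\hat X\,dt+\Sigma\,dV,\qquad\hat X(0)=0 .
\end{equation}

\section{The follower's and the leader's problems}\label{game}

Introduce the martingale $\mu(t)=e^{A(T-t)}\hat X(t)$ and the smooth functions
\[
b_i=B_ie^{A(T-t)},\quad\gamma_i=\int_t^T\frac{b_i^2}{R_i}\,ds,\quad\vartheta=1+\theta_1\gamma_1,\quad
q_1=\frac{\theta_1\vartheta}{\vartheta^2+\theta_2\gamma_2},\quad q_2=\frac{\theta_2}{\vartheta^2+\theta_2\gamma_2}.
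\]
The next lemma is a routine linear-quadratic computation.

\begin{lemma}\label{eq}
The unique Stackelberg equilibrium is
\[
u_i^*(t)=-\frac{b_i(t)}{R_i}\Big(1+\int_0^tq_i\,d\mu\Big),\qquad i=1,2 .
\]
Every $\varepsilon$-equilibrium satisfies $\|u-u^*\|^2\le C\varepsilon$. Conversely, $\|u-u^*\|^2\le\varepsilon$ implies that $u$ is a $C\varepsilon$-equilibrium.
\end{lemma}

\begin{proof}
For a square integrable martingale $p$ with $p(0)=0$ we have $\int_0^TR_i^{-1}b_i^2p\,dt=\int_0^T\gamma_i\,dp$. Fix $u_2$ and put
\[
v(t)=\E\Big[X^0(T)+\int_0^Tb_2(u_2-\E u_2)\,ds\Bigm|\Y_t\Big].
\]
The cost $J_1$ is uniformly convex in $u_1$. Its minimizer is characterized by $R_1u_1=-b_1(1+\theta_1p)$, where $p(t)=\E[X(T)-\E X(T)\mid\Y_t]$. Hence $dp=dv-\theta_1\gamma_1\,dp$, that is, $dp=dv/\vartheta$. Thus $\mathcal R$ is a bounded affine map, and
\[
J_2(\mathcal Ru_2,u_2)=\text{const}+\E\int_0^T\Big(\frac{R_2}2u_2^2+b_2u_2\Big)dt+\frac{\theta_2}2\,\E\Big(\int_0^T\frac{dv}\vartheta\Big)^2 .
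\]
This is minimal exactly when $R_2u_2=-b_2(1+\theta_2\int_0^\cdot\vartheta^{-2}dv)$. Then $dv=d\mu-\theta_2\gamma_2\vartheta^{-2}dv$, which gives the formula. The two gaps in the definition of an $\varepsilon$-equilibrium are comparable to $\|u_1-\mathcal Ru_2\|^2$ and $\|u_2-u_2^*\|^2$. This proves the other claims.
\end{proof}

\begin{lemma}\label{convert}
Let $\varepsilon,h\le1/2$. If a filter with $b$ bits and step $h$ has error at most $\varepsilon$, then a machine with $b+C\log(1/(\varepsilon h))$ bits plays a $C\varepsilon$-equilibrium.
\end{lemma}

\begin{proof}
Clip the output of the filter to $[-1/\varepsilon,1/\varepsilon]$; the error stays $O(\varepsilon)$. Use this output in place of $\hat X$ in $\int_0^tq_i\,d\mu=q_i(t)\mu(t)-\int_0^tq_i'\mu\,ds$. Keep the two time integrals in registers, rounded at each step to multiples of $\varepsilon h$. On each step add to $u_1$ a constant of size $O(\varepsilon)$ that makes $X^u(t_{k+1})$ a multiple of $\varepsilon h$, and keep this value in a third register. The machine then knows $X^u$ exactly, so it recovers the increments of $Y^0$ and can run the filter. The registers are bounded by $C/\varepsilon$, and $\|u-u^*\|^2\le C\varepsilon$.
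\end{proof}

\section{The upper bound}\label{upper}

In this section and the next, $L$ is a large parameter. It will be tied to $\varepsilon$ at the end.

\subsection{Frequency bands}

Put
\[
\lambda(\omega)=\log L+\min_{\omega'\in\R}\big\{|\omega-\omega'|-\log|\varphi(\omega')|\big\}.
\]
This function is $1$-Lipschitz. It lies between $\log L$ and $\log L+|\omega|$, and $|\varphi(\omega)|\le Le^{-\lambda(\omega)}$. Define $a_0=0$, $\lambda_j=\lambda(a_j)$ and $a_{j+1}=a_j+\lambda_j/2$. The \emph{bands} are the intervals $I_j=[a_j,a_{j+1}]$ with $a_j\le\sqrt L$. They cover $[0,\sqrt L]$ and lie in $[0,2\sqrt L]$, and $\lambda_j\le2\sqrt L$. Let $\nb$ be their number.

\begin{lemma}\label{bands}
We have $c\log^2L\le\mathcal N(L)\le\nb\le C\mathcal N(4L)$. Moreover, if $\lambda_j\ge8\log L$ and the real number $\omega$ is within $\lambda_j/8$ of $I_j$, then
\begin{equation}\label{deriv}
|\varphi^{(r)}(\omega)|\le r!\,(C/\lambda_j)^re^{-c\lambda_j},\qquad r\ge0 .
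\end{equation}
\end{lemma}

\begin{proof}
The function $\varphi$ is entire and $|\varphi(\zeta)|\le e^{\overline z|\operatorname{Im}\zeta|}$. Hence $\int\big|\log|\varphi|\big|(1+\omega^2)^{-1}d\omega<\infty$; see \cite{Le}. By the Cauchy--Schwarz inequality,
\[
\Big(\int_{\log L}^{\sqrt L}\frac{d\omega}\omega\Big)^2\le\mathcal N(L)\int_{\log L}^\infty\frac{\log L-\log|\varphi|}{\omega^2}\,d\omega\le C\mathcal N(L).
\]
On $I_j$ we have $\log L-\log|\varphi|\ge\lambda(\cdot)\ge\lambda_j/2$, so $\mathcal N(L)\le\nb$.

Within $\lambda_j$ of $a_j$ there is a real point where $|\varphi|\ge e^{-\lambda_j}$. Apply Lemma \ref{cartan}(i) to $t\mapsto\varphi(a_j+\lambda_jt)$. It gives $|\varphi|\ge e^{-C\lambda_j}$ on most of $I_j$. So each band contributes at least $c$ to $\mathcal N(4L)$.

For \eqref{deriv}, note that $|\varphi|\le Le^{-\lambda_j/4}\le e^{-\lambda_j/8}$ on $[\omega-\lambda_j/8,\omega+\lambda_j/8]$. The two-constants theorem in the two half-discs over this segment gives $|\varphi|\le e^{-c\lambda_j}$ on a disc of radius $c\lambda_j$ about $\omega$. Now use Cauchy's estimate.
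\end{proof}

\subsection{Localization in one band}

Let $\mathbb T\subset[0,T]$ be a finite set that meets every closed subinterval of length $1/L$.

\begin{lemma}\label{local}
For each $s\in[0,T]$ and each band $I_j$ there are an event $G$ and a random variable $y$ such that
\begin{gather}
\E\big|\E[e^{\ii\omega X^0(s)}1_G\mid\Y_s]\big|\le e^{-cL}\qquad(\omega\in I_j),\label{many}\\
\PP\big(G^c\cap\{|X^0(s)-y|>CL/\lambda_j\}\big)\le e^{-L}.\label{few}
\end{gather}
Either $y=0$, or $y=a(Y^0(s)-Y^0(r))$ with deterministic $r\in\mathbb T\cap[0,s]$ and $|a|\le CL$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_j$. If $\lambda<8\log L$, take $G=\emptyset$ and $y=0$, and use \eqref{tail}. Otherwise put
\[
k=\lceil L/\lambda\rceil,\qquad t=\delta\lambda^2/L,
\]
with a small constant $\delta$ fixed below. For large $L$ we have $1/L\le t\le4\delta$. If $s<2t$, let $r=0$ and $y=0$. If $s\ge2t$, choose $r\in\mathbb T\cap[s-2t,s-t]$ and let
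\[
y=\big(Y^0(s)-Y^0(r)\big)\Big/\int_r^se^{A(v-s)}dv .
\]
Let $G$ be the event that at least $k$ jumps occur in $(r,s]$.

By variation of constants, $y-X^0(s)$ is the sum of a centered Gaussian variable of variance at most $C/t$ and a term bounded by $Ck$ on $G^c$. Since $\sqrt{L/t}=\delta^{-1/2}L/\lambda$, we get \eqref{few}.

For \eqref{many}, we bound $\E[e^{\ii\omega X^0(s)}1_G\,\phi]$, where $\phi$ is a function of $Y^0|_{[0,s]}$ with $|\phi|\le1$. Work on $G$. Condition on $W_2$, on the jump times, and on all jump sizes except those of the last $k$ jumps up to time $s$. These sizes $z_1,\dots,z_k$ are independent with law $\bar\nu=\nu/\nu(\R)$.

If $z_l$ occurs at time $s_l$, it adds $z_lh_l$ to the path of $X^0$, where $h_l(v)=e^{A(v-s_l)}1_{v\ge s_l}$. We have $\int_0^sh_l^2\,dv\le Ct$. Let $H(z_1,\dots,z_k)$ be the average of $\phi$ over $W_1$. By the Cameron--Martin formula, $\partial^\alpha H$ is the average of $\phi$ times a multiple Wiener integral of order $|\alpha|$. Therefore
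\begin{equation}\label{smooth}
|\partial^\alpha H|\le\sqrt{|\alpha|!}\,(Ct)^{|\alpha|/2}\le(Ct|\alpha|)^{|\alpha|/2}.
\end{equation}

In the phase, $z_l$ appears with frequency $\omega_l=\omega h_l(s)$. For small $\delta$ we have $|\omega_l-\omega|\le C\sqrt L\,t\le\lambda/8$. Let $p=\lceil\lambda\rceil$, and expand a smooth function $\psi$ at $0$ with a remainder of order $p$. Use \eqref{deriv} for the polynomial part and $\overline z^{\,p}/p!\le e^{-\lambda}(C/\lambda)^p$ for the remainder. This gives
\[
\Big|\int e^{\ii\omega_lz}\psi(z)\,\bar\nu(dz)\Big|\le e^{-c\lambda}\sum_{m=0}^p(C/\lambda)^m\sup|\psi^{(m)}| .
\]
Apply this inequality in each of the $k$ variables. Since $kp\le2L$, \eqref{smooth} yields
\[
\Big|\int e^{\ii\sum\omega_lz_l}H\,d\bar\nu^{\otimes k}\Big|\le e^{-c\lambda k}\sum_{\alpha\in\{0,\dots,p\}^k}\big(C\sqrt{tL}/\lambda\big)^{|\alpha|}.
\]
Here $\sqrt{tL}/\lambda=\sqrt\delta$, and $C$ does not depend on $\delta$. For small $\delta$ the right side is at most $(2e^{-c\lambda})^k\le e^{-cL/2}$.
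\end{proof}

\subsection{Construction of the filter}

\begin{proposition}\label{up}
There is a filter with $CL^2\nb$ bits, step $h\ge e^{-L}$ and error at most $e^{-cL}$.
\end{proposition}

\begin{proof}
Let $e^{-L}\le h\le L^{-2}$; the constants below do not depend on $h$. Choose $\mathbb T$ inside the grid with at most $CL$ points. Write $X_k=X^0(t_k)$, $\Delta_k=Y^0(t_k)-Y^0(t_{k-1})$ and $\mathcal H_k=\sigma(M_{k-1},\Delta_k)$.

\emph{Step 1: the states.} We define $M_k$ by induction. Its first part holds the running sum of the $\Delta_k$ and copies of that sum at the past times of $\mathbb T$. The sum is rounded at each step to a multiple of $h^2$ in $[-e^L,e^L]$. This part takes $CL^2$ bits. For each band it determines a number $\bar y$ within $1$ of the variable $y$ of Lemma \ref{local} at $s=t_k$, except on an event of probability $Ce^{-L}$.

For the band $I_j$ put $R=CL/\lambda_j$ and $E=G^c\cap\{|X_k-\bar y|\le R\}$. The second part of $M_k$ holds, for every band, the numbers
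\[
\E\Big[e^{\ii a_jX_k}\Big(\frac{X_k-\bar y}R\Big)^r1_E\Bigm|\mathcal H_k\Big],\qquad0\le r\le C'L,
\]
rounded to precision $e^{-C'L}$. They have modulus at most $1$, so this part takes $CL^2\nb$ bits.

For $\omega\in I_j$ we have $|(\omega-a_j)(X_k-\bar y)|\le CL$ on $E$. Expand the exponential of $\ii$ times this quantity. If $C'$ is large, we see that $\E[e^{\ii\omega X_k}1_E\mid\mathcal H_k]$ is within $e^{-L}$ of a function of $M_k$. Lemma \ref{local} controls the contribution of $E^c$, since $\mathcal H_k\subset\Y_{t_k}$. Hence
\begin{equation}\label{cf}
\E\big|\E[e^{\ii\omega X_k}\mid\mathcal H_k]-\E[e^{\ii\omega X_k}\mid M_k]\big|\le e^{-cL},\qquad|\omega|\le\sqrt L .
\end{equation}

\emph{Step 2: the loss in one step.} Let $\zeta$ be an independent centered Gaussian variable with variance $(\int_0^Te^{2At}dt)^{-1}$. Consider the conditional densities of $X_k+\zeta$ given $\mathcal H_k$ and given $M_k$. By \eqref{cf} and Fourier inversion, their uniform distance has mean at most $e^{-cL}$. The same holds for their $L^1$ distance, since $\PP(|X_k+\zeta|>L)\le Ce^{-L}$.

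The process $x\int_0^\cdot e^{At}dt+W_1$ on $[0,T]$ has a sufficient statistic for $x$ with the law of $x+\zeta$. Given $X_k=x$ and the past, the future observation is a restriction of such a process plus an independent process. So the conditional law of $\Delta_{>k}=(\Delta_{k+1},\Delta_{k+2},\dots)$ is the image of the law of $x+\zeta$ under a fixed Markov kernel. It follows that
\begin{equation}\label{loss}
\E\big\|\PP(\Delta_{>k}\in\cdot\mid\mathcal H_k)-\PP(\Delta_{>k}\in\cdot\mid M_k)\big\|_{TV}\le\eta:=e^{-cL},
\end{equation}
where we may take $c\le1$.

\emph{Step 3: the losses add.} Define a law $P_k$ for the sequence of increments as follows. For $l\le k$, draw $\Delta_l$ from $\PP(\Delta_l\in\cdot\mid M_{l-1})$ and update the state. Then draw $\Delta_{>k}$ from $\PP(\Delta_{>k}\in\cdot\mid M_k)$. Thus $P_0$ is the true law. By induction, $(M_{l-1},\Delta_l)$ has its true law under $P_k$ for $l\le k+1$. So $\|P_k-P_{k-1}\|_{TV}$ equals the left side of \eqref{loss}, and $\|P_k-P_0\|_{TV}\le T\eta/h$.

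Under $P_k$, the variable $\Delta_{k+1}-\E[\Delta_{k+1}\mid M_k]$ has its true law and is orthogonal to all bounded functions of $\Delta_{\le k}$. By the Cauchy--Schwarz inequality, its true conditional mean given $\Delta_{\le k}$ has $L^1$ norm at most $C\sqrt{\eta/h}$. The conditional mean of $\Delta_{k+1}$ given $X_k$ and the past is $X_k\int_0^he^{At}dt$. Hence
\[
\E\big|\E[X_k\mid\Delta_{\le k}]-\E[X_k\mid M_k]\big|\le Ch^{-3/2}\eta^{1/2}.
\]

\emph{Step 4: sampling.} Change the law of $(X^0,Y^0)$ by replacing the drift of $Y^0$ on each step with its average over that step. The relative entropy of the two laws is $O(h)$, so their distance in variation is $O(\sqrt h)$. The joint law of $X^0$ and the increments is unchanged. Under the new law, the bridges of $Y^0$ between grid points are independent of them. The argument of Step 3 now gives
\[
\E\big|\hat X(t_k)-\E[X_k\mid\Delta_{\le k}]\big|\le Ch^{1/4}.
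\]

Take $h\asymp\eta^{1/4}$ and output $\E[X_k\mid M_k]$ on $[t_k,t_{k+1})$. At grid times the error is $O(h^{1/4})$ in $L^1$ and bounded in $L^4$. So its mean square is $O(h^{1/6})$. Finally, \eqref{fkk} gives $\E|\hat X(t)-\hat X(t_k)|^2\le Ch$ within a step.
\end{proof}

Take $L$ to be a large multiple of $\log(1/\varepsilon)$. Proposition \ref{up} and Lemmas \ref{convert} and \ref{bands} then prove the upper bounds in Theorem \ref{main}.

\begin{remark}
Assumption \ref{as}(2) cannot be dropped. If $A=\sigma=0$ and all jumps have one size, then $X_k$ lies on a deterministic lattice. By \eqref{tail}, storing $CL/\log L$ conditional probabilities already gives \eqref{loss}. So $CL^2/\log L$ bits suffice, which is less than the bound in Corollary \ref{cor}(i).
\end{remark}

\section{The lower bound}\label{lower}

\subsection{The estimation algebra}

Operators in this section act on the span of the functions $x^re^{\ii\omega x}$. We write $x$ for multiplication by $x$, and $\partial=d/dx$. For an entire function $g$ and a polynomial $p$, put
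\[
g(\partial)(pe^{\ii\omega x})=e^{\ii\omega x}\sum_rg^{(r)}(\ii\omega)p^{(r)}/r! .
\]
Then $[g(\partial),x]=g'(\partial)$. We often write $g$ for $g(\partial)$. Let
\[
F(\xi)=\int e^{\xi z}\nu(dz),\qquad\kappa(\xi)=\tfrac12\sigma^2\xi^2+\int(e^{\xi z}-1-\xi z)\,\nu(dz).
\]
The generator of $X^0$ is $\mathcal A=Ax\partial+\kappa(\partial)$. Put $\mathcal A_0=\mathcal A-x^2/2$.

Let $\G$ be the space of entire $g$ such that $g(\partial)$ is a linear combination of Lie monomials in $\mathcal A_0$ and $x$, each containing $x$. The \emph{length} of such a representation is the largest number of letters in a monomial. Its \emph{weight} is the sum of the moduli of the coefficients. Define
\[
f=F^{(5)},\qquad f_1=(f^2)''',\qquad
\chi_d(\xi)=\xi+\frac1{A^2+\sigma^2}\int z\Big(1-\frac{z^2}{\overline z^{\,2}}\Big)^de^{\xi z}\nu(dz).
\]
Since the jumps are bounded away from zero, $\chi_d$ is close to the identity map:
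\begin{equation}\label{chi}
|\chi_d(\xi)-\xi|\le Ce^{-cd+\overline z|\operatorname{Re}\xi|}.
\end{equation}

\begin{lemma}\label{algebra}
For integers $k\ge2$, $d\ge1$ and $0\le l\le p$, the function $f^kf_1^p\chi_d^l$ belongs to $\G$. It has a representation of length at most $C(k+pd)$ and weight at most $C^{k+pd}$.
\end{lemma}

\begin{proof}
We have $\kappa'=[\mathcal A_0,x]-Ax$, and $\G$ is closed under differentiation. So $\G$ contains $\kappa'$, $\kappa''$ and $F^{(r)}$ for $r\ge3$. Put $D=A\partial-x$ and $U=\kappa+(A^2\xi^2-A)/2$. Then
\[
[D,g]=g',\qquad\mathcal A_0=-\tfrac12D^2+U,\qquad[g,\mathcal A_0]=V_{g'},\quad\text{where }V_a=aD+a'/2 .
\]
Thus $\G$ is closed under the product $g*h=[[g,\mathcal A_0],h]=g'h'$. Direct calculation gives
\[
(g_1*g)*h+(g_1*h)*g-(g*h)*g_1=2g_1''g'h' .
\]
Multiply this identity by $g_2''\cdots g_r''$ and use induction on $r$. We find that
\begin{equation}\label{prod}
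g_1''\cdots g_r''\,g'h'\in\G\qquad\text{whenever }g_1,\dots,g_r,g,h\in\G .
\end{equation}
More precisely, this function is a combination of iterated $*$-products in which each of the $r+2$ functions occurs once. The moduli of the coefficients add up to at most $(3/2)^r$.

Next we produce the factor $U'$. Expanding the commutators gives
\begin{align*}
[V_a,\mathcal A_0]&=Da'D+aU'+\tfrac14a''',\\
[V_b,[V_a,\mathcal A_0]]&=D(ba''-2b'a')D+ba'U'+abU''+\tfrac14ba''''-\tfrac12(a'b'')'.
\end{align*}
Take $a=F^{(4)}$, so that $a'=f$. Each of $a$, $a'$ and $(aa')'$ is the derivative of an element of $\G$. In the operator
\[
5[V_{a'},[V_a,\mathcal A_0]]-[V_a,[V_{a'},\mathcal A_0]]+[V_{(aa')'},\mathcal A_0],
\]
the coefficient between the two $D$'s is
\[
-5a'a''-(aa'''-2a'a'')+(3a'a''+aa''')=0 .
\]
The coefficient of $U'$ is $5a'^2-aa''+(a'^2+aa'')=6f^2$. The remaining terms lie in $\G$ by \eqref{prod}, because $U''=(\kappa')'+A^2$. Hence $f^2U'\in\G$. Also $f^2U''\in\G$, again by \eqref{prod}.

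Call a function a \emph{multiplier} if it is a polynomial in second derivatives of elements of $\G$. Each $F^{(r)}$ with $r\ge3$ is a multiplier, and so are $f$ and $f_1$. The function $(f^2U')'''-3(f^2U'')''$ equals $f_1U'$ plus a polynomial in these $F^{(r)}$. So $f_1U'$ is a multiplier. Finally,
\[
(A^2+\sigma^2)\chi_d=U'+\int z\,\nu(dz)+\sum_{r=1}^d\binom dr(-\overline z^{\,-2})^rF^{(2r+1)} .
\]
So $f_1\chi_d$ is a multiplier of bounded degree, with coefficients of total modulus at most $C^d$. It is built from elements of $\G$ of length at most $Cd$ and bounded weight. Now apply \eqref{prod} with $g=h=F^{(4)}$ to $f^{k-2}f_1^{p-l}(f_1\chi_d)^l\cdot f^2$.
\end{proof}

\subsection{Interpolation}

Call $g\in\G$ \emph{cheap} if it has a representation of length at most $CL/\log L$ and weight at most $e^{CL}$.

\begin{proposition}\label{interp}
There are an integer $K$ with $cL\nb\le K\le L^2$, frequencies $\omega_1,\dots,\omega_K\in[0,2\sqrt L]$, and cheap functions $g_1,\dots,g_K$ such that $g_i(\ii\omega_j)=\delta_{ij}$.
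\end{proposition}

\begin{proof}
Consider the integers $m\ge0$ for which $\lambda:=2^m\log L\le\sqrt L/\log L$. Let \emph{class $m$} consist of the bands with $\lambda\le\lambda_j<2\lambda$, and let $\nb_m$ be their number. Then $\lambda\nb_m\le4\sqrt L$. At most $4\log L$ bands belong to no class, so $\sum\nb_m\ge\nb/2$ by Lemma \ref{bands}. In Steps 1--3 we fix a non-empty class. No constant depends on it.

\emph{Step 1: growth.} We claim that, for a constant $R$ and every band of the class,
\begin{equation}\label{growth}
\max_{|\xi-\ii a_j|\le R\lambda}|f|\ge e^{2\lambda},\qquad\max_{|\xi-\ii a_j|\le R\lambda}|f_1|\ge e^{2\lambda}.
\end{equation}
There is a real $\omega'$ with $|\omega'-a_j|\le2\lambda$ and $|F(\ii\omega')|\ge ce^{-2\lambda}$. Split $F=F_++F_-$ according to the sign of the jump. By symmetry we may assume $|F_+(\ii\omega')|\ge ce^{-2\lambda}$.

In the left half-plane, $\log|F_+|\le C+\underline z\operatorname{Re}\xi$. Apply the sub-mean value inequality on the circle of radius $r$ about $\ii\omega'$. It gives a point of the right half-circle where
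\[
\tfrac12\log|F_+|\ge\underline zr/\pi-2\lambda-C .
\]
There $|F_-|\le C$. So $|F|\ge e^{4\lambda}$ at that point if $r$ is a large multiple of $\lambda$. Each derivative of $F$ is bounded on the imaginary axis. Taylor's formula at $\ii\omega'$, first for $F$ and then for $f^2$, now gives \eqref{growth}.

\emph{Step 2: level sets.} Put $B=\int|z|^5\nu(dz)$, so that $|f(\xi)|\le Be^{\overline z|\operatorname{Re}\xi|}$. Let $v$ range over the annulus $2B\le|v|\le3B$. Let $n_j(r,v)$ count the solutions of $f=v$ in $|\xi-\ii a_j|\le r$, with multiplicity. Jensen's formula gives $n_j(2R\lambda,v)\le C\lambda$.

Let $\bar n_j(r)$ be the average of $n_j(r,v)$ over the argument of $v$, with $|v|$ fixed. Averaging Jensen's formula gives
\[
\int_0^r\bar n_j(s)\frac{ds}s=\frac1{2\pi}\int_0^{2\pi}\log^+\frac{|f(\ii a_j+re^{\ii\theta})|}{|v|}\,d\theta .
\]
The right side is at most $\lambda/4$ for $r=\lambda/(4\overline z)$. For $r=2R\lambda$ it is at least $\frac13\log(e^{2\lambda}/|v|)\ge\lambda/2$, by \eqref{growth} and the Poisson kernel bound. Hence $\bar n_j(2R\lambda)\ge c\lambda$.

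Select at least $c\nb_m$ bands of the class whose discs $|\xi-\ii a_j|\le2R\lambda$ are disjoint. By the two bounds on $n_j$, the values $v$ with at least $c\lambda\nb_m$ solutions in these discs fill an area of at least $c$. The discs have total area $O(L)$. So the part of them where $|f'|\le1/L$ has an image of area $O(1/L)$, and we discard that image.

Put $k=\lceil L/\lambda\rceil$. Among the remaining values choose $v_1,\dots,v_k$ at mutual distance at least $1/L$. For each of them choose $p$ solutions in the discs, where $p\asymp\lambda\nb_m$. At these solutions $|f'|>1/L\ge e^{-\lambda}$, while $|f''|\le e^{C\lambda}$ nearby. So two solutions for the same value are at least $e^{-C\lambda}$ apart. By \eqref{chi}, the same is true of their images under $\chi_d$ when $d$ is a large multiple of $\lambda$.

We now have $k p$ complex nodes. Consider the matrix of the values of $f^r\chi_d^l$ at these nodes, for $0\le r<k$ and $0\le l<p$. Up to sign, its determinant is the $p$-th power of the Vandermonde determinant of $v_1,\dots,v_k$, times the Vandermonde determinants of the values of $\chi_d$ on the $k$ level sets. Since $k\log L\le CL$ and $\lambda p\le CL$, its modulus is at least
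\begin{equation}\label{vand}
L^{-k^2p}e^{-C\lambda p^2k}\ge e^{-CkpL}.
\end{equation}

\emph{Step 3: real frequencies.} Let the nodes move. Write a node attached to the band $I_j$ as $\xi=\ii(a_j+\lambda\zeta)$, with its own complex variable $\zeta$. Consider three entire functions of these $kp$ variables: the determinant above, the product of $f^{k+2}$ over the nodes, and the product of $f_1^p$ over the nodes.

On any fixed polydisc each of them is at most $e^{CkpL}$, with $C$ depending on the radius. By \eqref{vand} and \eqref{growth}, each is at least $e^{-CkpL}$ at some point of the polydisc of radius $2R$. Lemma \ref{cartan}(ii) gives a point with all $\zeta\in[0,1/2]$ where all three are at least $e^{-CkpL}$. The nodes are now of the form $\ii\omega$, with $\omega$ in bands of the class. At these nodes the functions
\[
f^{k+2+r}f_1^p\chi_d^l,\qquad0\le r<k,\quad0\le l<p,
\]
have a determinant of modulus at least $e^{-CkpL}$. They are cheap by Lemma \ref{algebra}, since $k+pd\le CL/\log L$.

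By Lemma \ref{minor}, we can keep at least $kp/2\ge cL\nb_m$ nodes and form as many cheap linear combinations $g$ whose matrix of values at those nodes is the identity. For a constant $C_*\ge1$, they satisfy
\begin{equation}\label{decay}
|g(\ii\omega)|\le e^{C_*L}\min\{1,|f(\ii\omega)|^k\},\qquad0\le\omega\le2\sqrt L .
\end{equation}

\emph{Step 4: all classes together.} Fix a large integer $m_0$. Keep only the classes in the residue class modulo $m_0$ with the most nodes. Form the matrix of the values of all their functions at all their nodes. Its order lies between $cL\nb$ and $CL\nb\le L^2$, and its diagonal blocks are identity matrices.

Consider a function of class $m$ and a node of class $m'$. If $m'<m$, the entry is at most $e^{C_*L}$. If $m'>m$, then \eqref{deriv} gives $|f|\le\exp(-c2^{m'}\log L)$ at the node. By \eqref{decay}, the entry is then at most $\exp(C_*L-c2^{m'-m}L)$.

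Multiply the block $(m,m')$ by $e^{2C_*L(m'-m)}$. This is a similarity transformation. For large $m_0$ it makes every off-diagonal entry at most $e^{-L}$. So the determinant has modulus at least $1/2$. A second use of Lemma \ref{minor} finishes the proof.
\end{proof}

\subsection{The conditional law cannot be compressed}

Let $\Q$ be the reference probability, under which $Y^0$ is a Brownian motion independent of $X^0$. Let $\rho_t$ be the unnormalized conditional law of $X^0(t)$. Thus $\rho_t(1)$ is the density of $\PP$ with respect to $\Q$ on $\Y_t$, and $\E[\psi(X^0(t))\mid\Y_t]=\rho_t(\psi)/\rho_t(1)$. All moments of $X^0$ are finite, so the Zakai equation \cite{BC}
\begin{equation}\label{zakai}
\rho_t(\psi)=\psi(0)+\int_0^t\rho_s(\mathcal A\psi)\,ds+\int_0^t\rho_s(x\psi)\,dY^0(s)
\end{equation}
holds for our test functions. By Pinsker's inequality, $\PP$ and $\Q$ are within $C\sqrt t$ in variation on $\Y_t$.

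Take $K$, $\omega_j$ and $g_i$ from Proposition \ref{interp}, and put $\psi_j(x)=e^{\ii\omega_jx}$.

\begin{proposition}\label{spread}
There are constants $C_1,C_2$ with the following property. Let $L^{-C_1}\le\tau\le2L^{-C_1}$, and let $\mathcal C\subset\mathbb C^K$ have at most $e^{KL}$ points. Then
\[
\PP\Big(\min_{y\in\mathcal C}\max_j|\rho_\tau(\psi_j)-y_j|\le e^{-C_2L}\Big)\le\frac1{10}.
\]
\end{proposition}

\begin{proof}
Choose an integer $d\asymp L/\log L$ such that every $g_i$ has a representation of length at most $d$ and weight at most $L^d$. Put $n=8d$, so that $L^n\le e^{CL}$. We work under $\Q$ with $\tau\le L^{-20}$. The constants $C$ do not depend on $\tau$.

\emph{Step 1: truncation.} Let $T_0=\mathcal A$ and $T_1=x$. For a word $w=w_1\cdots w_r$ in $\{0,1\}$ put $T_w=T_{w_1}\cdots T_{w_r}$. Let $\mathcal I_w(t)$ be the iterated It\^o integral over $0<s_1<\dots<s_r<t$, in which the $l$-th differential is $ds_l$ if $w_l=0$ and $dY^0(s_l)$ if $w_l=1$.

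Give $\psi_j\sum p_lx^l$ the norm $\sum|p_l|\,l!$. Differentiating the polynomial does not increase this norm, and $|\kappa^{(r)}(\ii\omega_j)|\le C^{r+1}L$. So $T_0$ and $T_1$ have norm at most $CLn\le L^2$ in degrees below $n$, and they raise the degree by at most one. Hence
\begin{equation}\label{word}
|T_w\psi_j(x)|\le L^{2|w|}e^{|x|},\qquad|w|\le n .
\end{equation}

Put $P_j=\sum_{|w|<n}(T_w\psi_j)(0)\,\mathcal I_w(\tau)$. Iterating \eqref{zakai} writes $\rho_\tau(\psi_j)-P_j$ as a sum of $2^n$ iterated integrals of order $n$, with integrands $\rho_{s_1}(T_w\psi_j)$. The process $\rho_t(e^{|x|})$ is dominated by the martingale obtained by replacing $e^{|X^0(t)|}$ with $\exp(\sup_{s\le T}|X^0(s)|)$ in its definition. By Doob's inequality it stays below a constant with probability at least $0.99$. Stop the integrands when it exceeds that constant. Each integration then contributes a factor of at most $\sqrt\tau$ in $L^2$. Chebyshev's inequality gives
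\begin{equation}\label{trunc}
\Q\big(\max_j|\rho_\tau(\psi_j)-P_j|>\delta\big)\le0.02,\qquad\delta:=L^{3n}\tau^{n/2}.
\end{equation}

\emph{Step 2: a determinant of brackets.} Let $\mathcal T$ be the free associative algebra on letters $e_0,e_1$, with all words of length at least $n$ set to zero. The process $S_t=\sum_w\mathcal I_w(t)w$ solves $dS=S(e_0\,dt+e_1\,dY^0)$ in $\mathcal T$. Define linear forms on $\mathcal T$ by $\ell_j(w)=(T_w\psi_j)(0)$ for $|w|<n$. Then $P_j=\ell_j(S_\tau)$.

In the representation of $g_i$, replace $\mathcal A_0$ by $\bar e_0=e_0-e_1^2/2$ and $x$ by $e_1$. Call the result $G_i\in\mathcal T$. Its words have length at most $2d$, and its coefficients have total modulus at most $(3L)^d\le L^n$. If $|w|<n/2$, no truncation occurs in $wG_i$, so $\ell_j(wG_i)=\delta_{ij}\ell_j(w)$. If $|w|\ge n/2$, then $|\ell_j(wG_i)|\le L^{3n}$ by \eqref{word}. In both cases $|\ell_j(wG_i)|\le L^{6|w|}$.

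Hypercontractivity \cite{Nu} gives $\|\mathcal I_w(\tau)\|_{L^K}\le(K\tau)^{|w|/2}$. Therefore
\[
\|\ell_j(S_\tau G_i)-\delta_{ij}\|_{L^K}\le\sum_{r\ge1}(2L^6\sqrt{K\tau})^r\le\frac1{3K}.
\]
Expand the determinant in principal minors of this difference and use H\"older's inequality. We obtain
\begin{equation}\label{half}
\big|\E_\Q\det\big(\ell_j(S_\tau G_i)\big)\big|\ge1-\sum_{r\ge1}3^{-r}=\frac12 .
\end{equation}

\emph{Step 3: the Malliavin determinant.} Let $\nabla_s$ denote the Malliavin derivative. For $s_1<\dots<s_K$ put $\mathcal J(s)=\det(\nabla_{s_i}P_j)$. We claim that
\begin{equation}\label{jac}
\Big(\int_{0<s_1<\dots<s_K<\tau}\E_\Q|\mathcal J(s)|^2\,ds\Big)^{1/2}\ge e^{-CKL}\tau^{Kn/4}.
\end{equation}

Work in $\mathcal T^{\otimes K}$, and write $a^{(i)}$ for the element $a$ placed in the $i$-th factor. Put
\[
\Lambda(a_1\otimes\dots\otimes a_K)=\det(\ell_j(a_i)),\qquad
\mathbf e_1=\sum_ie_1^{(i)},\qquad\mathbf e_0=\sum_ie_0^{(i)}+\sum_{i<l}e_1^{(i)}e_1^{(l)} .
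\]
By It\^o's formula, $\mathbf S=S^{\otimes K}$ solves $d\mathbf S=\mathbf S(\mathbf e_0\,dt+\mathbf e_1\,dY^0)$. Write $S_{s,t}=S_s^{-1}S_t$, and likewise for $\mathbf S$. Since $\nabla_sS_\tau=S_se_1S_{s,\tau}$,
\[
\mathcal J(s)=\Lambda\big(\mathbf S_{0,s_1}e_1^{(1)}\mathbf S_{s_1,s_2}e_1^{(2)}\cdots e_1^{(K)}\mathbf S_{s_K,\tau}\big).
\]

A \emph{pattern} is a sequence $(E_1,\dots,E_m)$ obtained by inserting copies of $\mathbf e_1$ into the list $e_1^{(1)},\dots,e_1^{(K)}$. Its kernel is
\[
\mathcal K(t_1,\dots,t_m)=\Lambda\big(e^{t_1\mathbf e_0}E_1e^{(t_2-t_1)\mathbf e_0}E_2\cdots E_me^{(\tau-t_m)\mathbf e_0}\big).
\]
By nilpotency this is a polynomial of degree at most $Kn$. Expand each $\mathbf S_{s,t}$ in Wiener chaos. The integral in \eqref{jac} becomes the sum, over all patterns, of the squared $L^2$ norms of the kernels on $\{0<t_1<\dots<t_m<\tau\}$. Moreover,
\begin{equation}\label{corner}
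\partial^\alpha\mathcal K(\tau,\dots,\tau)=\Lambda\big(e^{\tau\mathbf e_0}(\ad_{\mathbf e_0}^{\alpha_1}E_1)\cdots(\ad_{\mathbf e_0}^{\alpha_m}E_m)\big).
\end{equation}

Since $\E_\Q\mathbf S_\tau=e^{\tau\mathbf e_0}$, the expectation in \eqref{half} equals $\Lambda(e^{\tau\mathbf e_0}G_1^{(1)}\cdots G_K^{(K)})$. We express it through \eqref{corner}. By the Jacobi identity, each monomial of $G_i$ is a signed sum of at most $2^d$ brackets $\ad_{a_1}\cdots\ad_{a_r}e_1$, with $r<d$ and $a_l\in\{\bar e_0,e_1\}$. Also $\sum_i\bar e_0^{(i)}=\mathbf e_0-\mathbf e_1^2/2$, so
\[
[e_1,a]^{(i)}=[\mathbf e_1,a^{(i)}],\qquad[\bar e_0,a]^{(i)}=[\mathbf e_0-\mathbf e_1^2/2,\,a^{(i)}].
\]
Start from $e_1^{(i)}$ and apply these identities, using the Leibniz rule for $\ad_{\mathbf e_0}$. Each bracket adds one $\ad_{\mathbf e_0}$ or at most two factors $\mathbf e_1$. It multiplies the total modulus of the coefficients by at most $2d+1$.

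Thus the expectation in \eqref{half} is a combination of terms \eqref{corner} with $m\le2Kd$ and $|\alpha|\le Kd$. The coefficients have total modulus at most $e^{CKL}$. So one of these terms is at least $e^{-CKL}$. For it $|\alpha|+m/2\le Kn/4$, and Lemma \ref{simplex} gives \eqref{jac}.

\emph{Step 4: volume.} By multilinearity, we can replace each $P_j$ by its real or its imaginary part so that \eqref{jac} survives with an extra factor $2^{-K}$. Call the resulting real vector $P$, and let $\Gamma$ be the determinant of its Malliavin matrix. By the Cauchy--Binet formula, $\E_\Q\Gamma$ is the integral in \eqref{jac} for this vector. Lemma \ref{gauss} shows that $\sqrt\Gamma\ge e^{-CKL}\tau^{Kn/4}$ with probability at least $0.99$.

Take the same real or imaginary parts of the points of $\mathcal C$. Let $O$ be the union of the open cubes of side $6\delta$ about them. Lemma \ref{gauss} also gives
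\[
\Q(P\in O)\le0.01+e^{CKL}\tau^{-Kn/4}\,n^Ke^{KL}(6\delta)^K\le0.01+\big(e^{CL}\tau^{n/4}\big)^K .
\]
Since $n\asymp L/\log L$, the last term is below $0.01$ when $\tau\le2L^{-C_1}$ and $C_1$ is large. For $\tau\ge L^{-C_1}$ we have $\delta\ge e^{-C_2L}$ with a suitable $C_2$. Combine this with \eqref{trunc} and pass from $\Q$ to $\PP$.
\end{proof}

\subsection{Proof of the lower bounds in Theorem \ref{main}}

Put $\varepsilon=e^{-C_3L}$, where $C_3$ is a large constant. Suppose that a machine with $b\le KL/2$ bits plays an $\varepsilon$-equilibrium. Let $q=q_1$ and $Z=\int_0^\cdot q\,d\mu$, and define $\tilde Z$ by $R_1u_1=-b_1(1+\tilde Z)$. Lemma \ref{eq} gives
\begin{equation}\label{Z}
\|Z-\tilde Z\|^2\le C\varepsilon .
\end{equation}
For a filter with error at most $\varepsilon$, take instead $q=1$, $\tilde Z=e^{A(T-t)}\tilde X$ and $X^u=0$. The argument below covers both cases.

\emph{Step 1: a grid time.} By \eqref{fkk}, $\E\hat X(t)^2\le C\int_0^t\E X^0(s)^4ds\le Ct^2$. Hence $\E\Sigma(t)\ge ct$ for small $t$. Put $\tau_0=L^{-C_1}$. If $[\tau_0,2\tau_0]$ contained no grid time, then $\tilde Z$ would be $\Y_{\tau_0}$-measurable on this interval. Since $d\langle Z\rangle\ge c\Sigma^2dt$, this would give $\|Z-\tilde Z\|^2\ge c\tau_0^4$, contrary to \eqref{Z}. So we can fix a grid time $\tau\in[\tau_0,2\tau_0]$. Let $M$ be the state at that time.

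\emph{Step 2: the state predicts the future.} For $t\ge\tau$ put
\[
Y'(t)=Y^0(t)-Y^0(\tau)+X^u(\tau)\int_\tau^te^{A(s-\tau)}ds .
\]
The process $Y-Y(\tau)$ differs from $Y'$ only by the effect of the controls after $\tau$. So, by \eqref{machine}, $\tilde Z$ is on $[\tau,T]$ a non-anticipative functional of $(M,Y')$.

We have $dY'=\alpha\,dt+dV$, with $\alpha(t)=\hat X(t)+X^u(\tau)e^{A(t-\tau)}$. Since $d\mu=dZ/q$,
\[
\alpha(t)=e^{A(t-T)}\Big(\varsigma+\frac{Z(t)}{q(t)}-\int_\tau^t\Big(\frac1q\Big)'Z\,ds\Big),\qquad
\varsigma=\mu(\tau)-\frac{Z(\tau)}{q(\tau)}+e^{A(T-\tau)}X^u(\tau).
\]
Let $\bar\varsigma$ be the multiple of $\varepsilon$ in $[-L,L]$ nearest to $\varsigma$, and put $M'=(M,\bar\varsigma)$. Define $\tilde\alpha$ by the formula for $\alpha$, with $\bar\varsigma$ and $\tilde Z$ in place of $\varsigma$ and $Z$. It is a non-anticipative functional of $(M',Y')$, and $\int\tilde\alpha^2dt$ is bounded.

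The variables $\varsigma$ and $X^u(\tau)$ have bounded second moments, and $\PP(\rho_\tau(1)>2)\le C\sqrt\tau$. By \eqref{Z}, there is an event $\Omega_0\in\Y_\tau$ of probability at least $1/2$ on which
\[
|X^u(\tau)|\le L,\qquad\rho_\tau(1)\le2,\qquad\E\Big[\int_\tau^T|\alpha-\tilde\alpha|^2dt\Bigm|\Y_\tau\Big]\le C\varepsilon .
\]
Let $Q_{M'}$ be the law on paths with density $\exp(\int\tilde\alpha\,dY'-\frac12\int\tilde\alpha^2dt)$ relative to Wiener measure. By Girsanov's theorem, the relative entropy of $\PP(Y'\in\cdot\mid\Y_\tau)$ with respect to $Q_{M'}$ is half the last conditional expectation. So these two laws are within $C\sqrt\varepsilon$ in variation on $\Omega_0$.

\emph{Step 3: deconvolution.} We have
\[
\bar Y:=Y'(T)\Big/\int_\tau^Te^{A(s-\tau)}ds=X^0(\tau)+X^u(\tau)+\zeta .
\]
Here $\zeta$ is independent of all noise up to time $\tau$. It is infinitely divisible with bounded variance, so $|\E e^{\ii\omega_j\zeta}|\ge\exp(-\omega_j^2\operatorname{Var}\zeta/2)\ge e^{-CL}$. Let $\Theta_j(M')$ be the mean of $e^{\ii\omega_j\bar Y}$ under $Q_{M'}$, divided by $\E e^{\ii\omega_j\zeta}$. On $\Omega_0$, for all $j$,
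\[
\big|\rho_\tau(\psi_j)-\rho_\tau(1)e^{-\ii\omega_jX^u(\tau)}\Theta_j(M')\big|\le e^{CL}\sqrt\varepsilon .
\]
The same bound holds after rounding $\rho_\tau(1)$ and $X^u(\tau)$ to multiples of $\varepsilon$. On $\Omega_0$ the approximating vector then takes at most $2^b(3L/\varepsilon)^3$ values. This number is at most $e^{KL}$ for large $L$, because $K\to\infty$. If $C_3$ is large, then $e^{CL}\sqrt\varepsilon\le e^{-C_2L}$, and Proposition \ref{spread} is contradicted.

So both $\Mem(e^{-C_3L})$ and $\Mem_0(e^{-C_3L})$ exceed $KL/2\ge cL^2\nb\ge c\,\mathcal B(L)$. Theorem \ref{main} is proved.\qed

\section{Concluding remarks}\label{concl}

Under Assumption \ref{as}, hidden jumps do not change the formula for the equilibrium in terms of the filter. They do change the memory needed to use it, from order $\log(1/\varepsilon)$ to a higher order set by the Fourier decay of the jump law. The proof of the lower bound also applies to machines whose updates read the whole observation path between two grid times.

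Our measure is the largest memory used at any grid time, and the lower bound locates it at a time that tends to zero with $\varepsilon$. We do not bound the work needed to evaluate the update maps. Vector states, jump sizes that accumulate at zero, and players with different observations are not covered.

\appendix
\section{Appendix: Four general lemmas}

\begin{lemma}\label{cartan}
Let $R,M\ge1$, and let $\beta:(0,\infty)\to[1,\infty)$ be given. Call an entire function $\Phi$ on $\mathbb C^k$ \emph{regular} if $|\Phi|\le e^{\beta(r)M}$ on the polydisc of radius $r$ for every $r$, and $|\Phi|\ge e^{-M}$ at some point of the polydisc of radius $R$.
\begin{enumerate}
\item[(i)] If $k=1$, $\Phi$ is regular and $0<t_0\le1$, then $|\Phi|\ge e^{-CM}$ on nine tenths of $[0,t_0]$. Here $C=C(R,\beta,t_0)$.
\item[(ii)] Any three regular functions are all at least $e^{-CM}$ in modulus at some common point of $[0,1/2]^k$. Here $C=C(R,\beta)$ does not depend on $k$.
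\end{enumerate}
\end{lemma}

\begin{proof}
We use the minimum modulus theorem \cite[Lecture 11]{Le}. It says that if $\Phi$ is holomorphic on $|t|\le2er$ and $\Phi(0)=1$, then $\log|\Phi|\ge-C(\eta)\log\max|\Phi|$ on $|t|\le r$, outside discs whose radii add up to at most $\eta r$. Apply it, after normalization, about the point where $|\Phi|\ge e^{-M}$. This gives (i).

For (ii), let $\zeta^1,\zeta^2,\zeta^3$ be the points where the three functions are large. Lagrange interpolation gives a polynomial curve $\zeta(t)$ of degree at most $6$ with $\zeta(0)=(1/4,\dots,1/4)$, $\zeta(\ii l)=\zeta^l$ and $\zeta(-\ii l)=\overline{\zeta^l}$. Its coefficients are real and bounded by $CR$ in each coordinate. So it maps some interval $[0,t_0(R)]$ into $[0,1/2]^k$. Apply (i) to the three compositions.
\end{proof}

\begin{lemma}\label{minor}
Let a matrix of order $k\le L^2$ have entries at most $e^{CL}$ and determinant at least $e^{-CkL}$ in modulus. Then it has a square submatrix of order at least $k/2$ whose inverse has entries at most $e^{C'L}$.
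\end{lemma}

\begin{proof}
Let $D_r$ be the largest modulus of a minor of order $r$, with $D_0=1$. Then $D_k/D_{\lfloor k/2\rfloor}\ge e^{-C''kL}$. So $D_r/D_{r-1}\ge e^{-2C''L}$ for some $r>k/2$. Apply Cramer's rule to a submatrix that attains $D_r$.
\end{proof}

\begin{lemma}\label{simplex}
Let $p$ be a polynomial of degree at most $D$ in $m\le D$ variables, with $D\ge2$. Then, with an absolute constant $C$,
\[
|\partial^\alpha p(\tau,\dots,\tau)|\le D^{CD}\tau^{-|\alpha|-m/2}\,\|p\|_{L^2(0<t_1<\dots<t_m<\tau)} .
\]
\end{lemma}

\begin{proof}
By scaling, take $\tau=1$. The simplex contains the cube $\prod_l((l-1)/m,l/m)$. Expand $p$ in the orthonormal products of Legendre polynomials on this cube. At most $4^D$ products occur, and each coefficient is at most the norm of $p$. On $[0,1]$, a factor of degree $r$ and all its derivatives are bounded by $\sqrt m\,(CmD)^{2r}$. Multiply these bounds and sum.
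\end{proof}

\begin{lemma}\label{gauss}
Let $P=(P_1,\dots,P_K)$ have real components in the sum of the Wiener chaoses of order at most $n$. Let $\Gamma=\det(\langle\nabla P_i,\nabla P_j\rangle)$ and $D=2Kn$. Then, for every $\eta>0$ and every open set $O\subset\R^K$,
\[
\PP(\Gamma<\eta^D\,\E\Gamma)\le CD\eta,\qquad\E\big[1_O(P)\sqrt\Gamma\,\big]\le n^K|O| ,
\]
where $C$ is absolute and $|O|$ is the Lebesgue measure of $O$.
\end{lemma}

\begin{proof}
Approximate $P$ by its conditional expectations given finitely many Gaussian coordinates. They converge, with their derivatives, in every $L^p$. By Fatou's lemma we may therefore assume that $P$ is a polynomial map of a standard Gaussian vector. Then $\Gamma$ is a non-negative polynomial of degree at most $D$. The first bound is the Carbery--Wright inequality \cite[Theorem 8]{CW}.

The second is an integral-geometric argument of the kind used in \cite{EK}. Take independent copies $\xi_0,\dots,\xi_K$ of the Gaussian vector. Define $\Phi(\theta)=P(\sum\theta_l\xi_l)$ on the unit sphere $\mathbb S^K$. By B\'ezout's theorem, each point has at most $2n^K$ non-critical preimages. The area formula gives
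\[
\int_{\mathbb S^K}1_O(\Phi)\,|\operatorname{Jac}\Phi|\,d\theta\le2n^K|O| .
\]
By rotation invariance, the mean of the integrand does not depend on $\theta$. At $\theta=(1,0,\dots,0)$ it equals $\E[1_O(P)\sqrt\Gamma]\,\E|\det G|$, where $G$ is a standard Gaussian matrix of order $K$. Finally, $|\mathbb S^K|\,\E|\det G|=2(2\pi)^{K/2}\ge2$.
\end{proof}

\end{document}
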